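\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\N}{\mathcal N}
\newcommand{\hP}{\widehat{\mathcal P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\gain}{gain}

\title{A stochastic maximum principle with an absorbed second-order adjoint for singular mean-field regime-switching control}
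\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mean-field regime-switching equation driven by a scalar Brownian motion, with a regular control in a possibly nonconvex set and a singular control whose coefficient does not depend on the state. Existing maximum principles vary the two controls separately. We let the singular control respond to the spike variation and obtain a stronger necessary condition, for twice differentiable coefficients and any finite state dimension. For a scalar state and a singular coefficient bounded away from zero, the condition holds with the second-order adjoint killed when the optimal singular control next acts. If this coefficient is positive and the jumps preserve order, the adjoint can be killed as soon as acting is free to first order, even if no action is taken. For a class of scalar linear problems with strongly concave rewards, additive regular control, uncontrolled jumps and a stable contact time, the new conditions are exact: they hold if and only if no spike variation, combined with any singular control, gains at first order. In an inter-bank model they reject a pair that satisfies the classical conditions and is optimal in each control separately.
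\end{abstract}

\section{Introduction}

Mean-field control describes the management of a large population through one representative member, whose dynamics and reward depend on a population average. In financial applications the coefficients are often modulated by a Markov chain that records the state of the market. Decisions in such models are commonly of two kinds. A regular control sets drifts and exposures to risk, while a singular control records cumulative interventions, such as injections of capital, at a proportional cost.

When the regular control enters the diffusion and its domain is not convex, the necessary condition for optimality is Peng's inequality \cite{Peng}, which involves a second-order adjoint process. Mean-field versions are given in \cite{BDL,BLM,SS}, and regime switching is considered in \cite{ZSX}. Controlled jumps were first treated by Tang and Li \cite{TL}. A difficulty with their estimates was addressed in \cite{STW}, and Ma, Meng and Tang \cite{MMT} recently showed that for predictable controls the quadratic jump term has to be replaced by a nonlocal one.

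For singular controls, the first-order conditions go back to Cadenillas and Haussmann \cite{CH}. Bahlali and Mezerdi \cite{BM} combined them with Peng's inequality. Ganet Som\'e and Korveh \cite{GK}, whose main theorem is our starting point, formulated this combination for scalar mean-field regime-switching systems. Hu, Liu and Tang \cite{HLT} recently established it for evolution equations with a state-dependent singular coefficient. In these three works the spike variation is evaluated with the singular control held fixed, so the second-order adjoint prices a displacement of the state that is never corrected.

This loses information. Wherever the singular control is active, it can be increased or decreased at no first-order cost, and so it can absorb the displacement. In the present paper we prove the maximum principle that takes this into account.
\begin{itemize}
\item Theorem \ref{thm:nec} replaces the second-order term and the jump term by larger ones, in which the singular control is reoptimised. It holds in any finite state dimension, without concavity.
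\item Theorem \ref{thm:expl} makes the improvement explicit. For a scalar state and a singular coefficient bounded away from zero, the second-order adjoint is killed at the next action time. Under sign conditions it is killed at the next contact time, that is, when acting first becomes free to first order. At such a time the control may be adjustable in one direction only. We overcome this by stopping the spike at a very asymmetric Brownian exit time, which places almost all the variance on the side that can be corrected.
\item Theorem \ref{thm:suff} is a converse for linear dynamics with strongly concave rewards, additive regular control, uncontrolled jumps and a stable contact time. In the scalar cases listed there, the new conditions characterise first-order optimality under spike variations combined with \emph{arbitrary} singular controls.
\end{itemize}
To our knowledge these conclusions are new even without mean field and regime switching. As in \cite{GK}, the Brownian motion is scalar and the singular coefficient is independent of the state. We therefore strengthen the conclusion of \cite{HLT} only where the two settings overlap.

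Several ingredients are borrowed. Representing a difference of rewards through the Hamiltonian follows \cite{MY,MMT}, and the nonlocal jump term without reoptimisation is due to \cite{MMT}. Freezing the mean field by deviating on events of small probability is the link between mean-field control and potential games; see \cite{LL} and especially \cite{HS}. Quadratic forms on critical directions are the usual tool for second-order conditions; see, for example, \cite{FZZ}. Finally, the killed adjoint is a counterpart of smooth fit \cite{BSW} and of the connection between singular control and optimal stopping \cite{KS}.

The paper is organised as follows. Section \ref{sec:model} sets up the control problem. Section \ref{sec:main} states and proves the main results. Section \ref{sec:app} applies them to an inter-bank model, and Section \ref{sec:concl} concludes. The auxiliary lemmas are proved in Appendix \ref{sec:aux}.

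\section{The singular mean-field regime-switching control problem}\label{sec:model}

Fix $T>0$. Let $B$ be a scalar Brownian motion and $\alpha$ an independent Markov chain on $\{e_1,\dots,e_D\}$ with generator $[\zeta_{ij}]$ and a given initial state. Let $(\F_t)$ be their augmented natural filtration and write $\E_t=\E[\,\cdot\mid\F_t]$. The number $\Phi_j$ of jumps into $e_j$ has the bounded intensity $\lambda_j(t)=\sum_{i\ne j}\zeta_{ij}\one_{\{\alpha(t-)=e_i\}}$, and $\tilde\Phi_j=\Phi_j-\int\lambda_j\,dt$. The jump times of $\alpha$ are $T_1,T_2,\dots$, and $T_0=0$. Stopping times take values in $[0,T]\cup\{\infty\}$, and $\inf\emptyset=\infty$.

Let $A_1$ be a nonempty Borel subset of a Euclidean space.

\begin{definition}
A pair $(u,\xi)$ is admissible if $u$ is predictable with values in $A_1$, $\xi$ is an adapted c\`adl\`ag $\R^d$-valued process with nondecreasing components and $\xi(0)=0$, and $\E[\sup_t|u(t)|^2+|\xi(T)|^2]<\infty$.
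\end{definition}

The state $X$ takes values in $\R^n$ and solves
\begin{equation}\label{state}
dX=b\,dt+\sigma\,dB+\sum_j\gamma^j\,d\tilde\Phi_j+G(t)\,d\xi,\qquad X(0)=x_0 .
\end{equation}
Here $b,\sigma,\gamma^j$ are evaluated at $(t,X(t-),m(t),u(t),\alpha(t-))$, with $m(t)=\E[\varphi(X(t))]$ and $\varphi:\R^n\to\R^l$. We wish to maximise
\[
J(u,\xi)=\E\Big[\int_0^Tf(t,X,m,u,\alpha)\,dt+\int_{(0,T]}\kappa\cdot d\xi+h(X(T),m(T),\alpha(T))\Big].
\]
We denote the state and mean-field arguments by $x$ and $y$, and the gradient in $(x,y)$ by $\nabla$. The constant $C$ may change from line to line.

\begin{assumption}\label{ass:C}\leavevmode
\begin{itemize}
\item[(C1)] The functions $b,\sigma,\gamma^j,f,h$ are continuous, and $C^2$ in $(x,y)$ with bounded second derivatives. The gradients $\nabla b,\nabla\sigma,\nabla\gamma^j$ are bounded.
\item[(C2)] $|b|+|\sigma|+|\gamma^j|+|\nabla f|+|f|^{1/2}\le C(1+|x|+|y|+|u|)$.
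\item[(C3)] $\varphi$ is $C^2$ with bounded first and second derivatives. The processes $G=(G^1,\dots,G^d)\in\R^{n\times d}$ and $\kappa\in\R^d$ are bounded and optional.
\end{itemize}
\end{assumption}

The coefficients $G(t,\alpha(t-))$ and $\kappa(t)$ of \cite{GK} satisfy (C3). Picard iteration gives a unique solution of \eqref{state} with $\E\sup_t|X(t)|^2<\infty$. By \emph{standard estimates} we mean those obtained from Gronwall's lemma, the Burkholder--Davis--Gundy inequality and the bound $\E\sup_t|\int_0^t\psi\,d\tilde\Phi_j|^a\le C_a\E\int_0^T|\psi|^a\,dt$ for $a\ge2$.

To treat running and terminal terms together, we put $\mu(ds)=ds+\delta_T(ds)$ on $[0,T]$ and $\nu=\mu\otimes\PP$. The norms of $L^a(\PP)$ and $L^a(\nu)$ are $\|\cdot\|_a$ and $\|\cdot\|_{a,\nu}$. Processes started at a time $t$ are extended by zero before $t$.

\section{Main results and proofs}\label{sec:main}

Fix an admissible pair $(u^*,\xi^*)$ with state $X^*$, mean field $m^*$ and reward $J^*$. A star denotes evaluation along this pair. For $v\in A_1$, $\delta b(t,v)$ is the change in $b^*(t)$ when $u^*(t)$ is replaced by $v$, and similarly for other functions. For $t<T$ the Hamiltonian is
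\[
H(t,x,y,v)=f+\ip{b}{p(t-)}+\ip{\sigma}{q(t)}+\sum_j\lambda_j(t)\ip{\gamma^j}{r_j(t)},
\]
and we set $H(T,x,y,v)=h(x,y,\alpha(T))$. Define
\[
L(t,x,y,v)=H(t,x,y,v)+\ip{\E[H_y^*(t)]}{\varphi(x)-y},\qquad \A(t)=L_{xx}^*(t).
\]
The first-order adjoint equation is
\begin{equation}\label{adj1}
dp=-L_x^*\,dt+q\,dB+\sum_jr_j\,d\tilde\Phi_j,\qquad p(T)=L_x^*(T).
\end{equation}
The classical second-order adjoint equation, with derivatives taken along the pair, is
\begin{equation}\label{adj2}
\begin{split}
dP={}&-\Big\{\A+b_x^\top P+Pb_x+\sigma_x^\top P\sigma_x+\sigma_x^\top Q+Q\sigma_x\\
&\quad+\sum_j\lambda_j\big[\gamma_x^{j\top}(P+S_j)\gamma_x^j+\gamma_x^{j\top}S_j+S_j\gamma_x^j\big]\Big\}dt+Q\,dB+\sum_jS_j\,d\tilde\Phi_j,
\end{split}
\end{equation}
with $P(T)=\A(T)$. Both equations are linear with bounded coefficients and square-integrable data, so they have unique square-integrable solutions. We put
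\[
K(t)=\kappa(t)+G(t)^\top p(t)\in\R^d .
\]

We shall use the remainder
\[
R(t,z,w,v)=L(t,X^*(t)+z,m^*(t)+w,v)-L^*(t)-\ip{L_x^*(t)}{z}-\ip{L_y^*(t)}{w}
\]
and write $R^*(t,z)=R(t,z,0,u^*(t))$. By Assumption \ref{ass:C} there is $\Gamma\in L^2(\nu)$, $\Gamma\geq1$, such that $\nu$-a.e., with derivatives in $(z,w)$,
\begin{equation}\label{Rbounds}
|\nabla^2R|\le C\Gamma,\qquad|\nabla R|\le C(\Gamma+|z|+|w|+|v|).
\end{equation}
Moreover $R(t,0,0,v)=\delta H(t,v)$ and $\nabla R(t,0,0,u^*(t))=0$. The \emph{frozen displacement} of an admissible pair is the process $Y$ such that $X^*+Y$ solves \eqref{state} for that pair with $m$ replaced by $m^*$.

\medskip\noindent\textbf{The absorbed second-order adjoint.}
For an adapted c\`adl\`ag process $F$ on $[t,T]$, let $Z=Z[F]$ solve
\begin{equation}\label{lin}
Z(s)=F(s)+\int_t^sb_x^*Z\,dr+\int_t^s\sigma_x^*Z\,dB+\sum_j\int_t^s\gamma_x^{j*}Z(r-)\,d\tilde\Phi_j .
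\end{equation}
Let $\Psi(t,\cdot)$ be the fundamental matrix, so that $Z[z]=\Psi(t,\cdot)z$ for $\F_t$-measurable $z$. For an adapted c\`adl\`ag $\eta$ whose total variation is bounded by a constant, set
\[
Z^{z,\eta}=Z\Big[z+\int_{(t,\cdot]}G\,d\eta\Big],\qquad \Q_t(z,\eta)=\E_t\int\ip{\A Z^{z,\eta}}{Z^{z,\eta}}\,d\mu .
\]
Such an $\eta$ is a \emph{critical direction} after $t$ if it vanishes on $[0,t]$, each $d\eta^i$ is carried by $\{K^i=0\}$, and $\xi^*+\epsilon\eta$ is nondecreasing for some constant $\epsilon>0$. These directions form a convex cone $\C_t$. We define
\begin{equation}\label{hatP}
\hP_t(z)=\esssup\{\Q_t(z,\eta):\eta\in\C_t\cup(-\C_t)\}\in(-\infty,\infty].
\end{equation}
Note that $\Q_t(z,-\eta)=\Q_t(-z,\eta)$. If $Z$ solves the homogeneous equation from a stopping time $\tau$, with $Z(\tau)\in L^4$, It\^o's formula gives
\begin{equation}\label{Prep}
\E_\tau\int_{[\tau,T]}\ip{\A Z}{Z}\,d\mu=\ip{P(\tau)Z(\tau)}{Z(\tau)}\quad\text{on }\{\tau\le T\}.
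\end{equation}
In particular $\hP_t(z)\ge\Q_t(z,0)=\ip{P(t)z}{z}$. For a stopping time $\tau\ge t$, the adjoint \emph{killed at} $\tau$ is
\[
P^\tau(t)=\E_t\int_{(t,T]}\one_{\{s<\tau\}}\Psi(t,s)^\top\A(s)\Psi(t,s)\,\mu(ds).
\]
It corresponds to \eqref{adj2} with the value $0$ imposed at $\tau$ when $\tau\le T$. We shall kill at the times
\[
\tau_t^{\rm a}=\inf\{s\in(t,T]:\xi^*(s)\ne\xi^*(t)\},\qquad
\tau_t^\epsilon=\inf\{s\in(t,T]:\max_iK^i(s)\ge-\epsilon\},\quad\epsilon\ge0 .
\]
We call $\tau_t^{\rm a}$ the action time and $\tau_t^0$ the contact time.

\medskip\noindent\textbf{The jump term.}
Fix $v\in A_1$ and $k\ge1$. A \emph{response} at $T_k$ is an admissible $\xi$ that equals $\xi^*$ before $T_k$. Let $Y^{k,\xi}$ solve the equation of the frozen displacement of $(u^*,\xi)$ with the additional jump $\sum_j\delta\gamma^j(T_k,v)\Delta\Phi_j(T_k)$ at $T_k$. The variable
\[
W^{k,\xi}=\int R^*(s,Y^{k,\xi})\,d\mu+\int K\cdot d(\xi-\xi^*)
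\]
is integrable by \eqref{Rbounds}. Since $T_k$ has an intensity, the Radon--Nikodym theorem gives an integrable predictable process $\N^{k,\xi}(\cdot,v)$, vanishing outside $(T_{k-1},T_k]$, such that
\begin{equation}\label{dens}
\E\big[\one_{\{T_k\le T\}}\psi(T_k)W^{k,\xi}\big]=\E\int_0^T\psi(s)\N^{k,\xi}(s,v)\,ds
\end{equation}
for all bounded predictable $\psi$. On $(T_{k-1},T_k]$ we set
\[
\N_0(\cdot,v)=\N^{k,\xi^*}(\cdot,v),\qquad\N(\cdot,v)=\esssup_{\xi}\N^{k,\xi}(\cdot,v)\ge\N_0(\cdot,v),
\]
where the essential supremum is taken over all responses, with respect to $dt\otimes\PP$. The term $\N_0$ is the counterpart of the nonlocal term of \cite{MMT}. It vanishes if the $\gamma^j$ do not depend on $u$. For affine dynamics and quadratic $R^*$, \eqref{Prep} gives $\N_0=\frac12\sum_j\lambda_j\ip{(P+S_j)\delta\gamma^j}{\delta\gamma^j}$.

\subsection{Main results}

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
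Let Assumption \ref{ass:C} hold and let $(u^*,\xi^*)$ be optimal. Then, almost surely, for every $i$,
\begin{equation}\label{first}
K^i(t)\le0\ \text{ for all }t\in(0,T],\qquad\int\one_{\{K^i<0\}}\,d\xi^{*i}=0 .
\end{equation}
For every $t\in(0,T)$ and $\eta\in\C_t$,
\begin{equation}\label{second}
\Q_t(0,\eta)\le0\quad\text{a.s.}
\end{equation}
For every $v\in A_1$ and almost every $t$,
\begin{equation}\label{max}
\delta H(t,v)+\tfrac12\hP_t\big(\delta\sigma(t,v)\big)+\N(t,v)\le0\quad\text{a.s.}
\end{equation}
\end{theorem}

Taking $\eta=0$ in \eqref{hatP} and the response $\xi^*$, we recover the classical inequality
\begin{equation}\label{classical}
\delta H(t,v)+\tfrac12\ip{P(t)\delta\sigma(t,v)}{\delta\sigma(t,v)}+\N_0(t,v)\le0 .
\end{equation}

\begin{remark}
Conditions \eqref{first} and \eqref{classical} are those of the necessary principle in \cite{GK}, with three corrections.

First, the slackness condition must involve $\{K<0\}$. With $\{K\le0\}$ it would force $\xi^*=0$. Second, the quadratic jump term is not valid in general \cite[Section 8.1]{MMT}.

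Third, $\A$ contains $\E[H_y^*]\varphi_{xx}$, as in \cite{BLM}, and this is why we require $\varphi\in C^2$. The term cannot be omitted. Take $A_1=\{0,1\}$, $dX=u\,dB$, $x_0=0$, $f=0$, $\kappa=-1$, $\varphi(x)=\sqrt{1+x^2}$ and $h=\varphi(x)-2y$. Then $J=-\E[\varphi(X(T))+\xi(T)]$, so $(0,0)$ is optimal. Without that term $P\equiv1$, and \eqref{classical} would read $\frac12\le0$.
\end{remark}

The next result turns \eqref{max} into explicit inequalities.

\begin{theorem}[Explicit forms]\label{thm:expl}
Let Assumption \ref{ass:C}, \eqref{first} and \eqref{second} hold. Let $t\in(0,T)$ and let $z$ be $\F_t$-measurable.
\begin{itemize}
\item[(a)] Let $\tau>t$ be a stopping time with $K^i(\tau)=0$ on $\{\tau\le T\}$, and put $g=G^i(\tau)$. Then $\ip{P(\tau)g}{g}\le0$ on $\{\tau\le T\}$, and
\[
\hP_t(z)\ge\ip{P(t)z}{z}+\max_\pm\E_t\Big[\one_{\{\tau\le T\}}\frac{\big(\ip{P(\tau)g}{\Psi(t,\tau)z}^\pm\big)^2}{|\ip{P(\tau)g}{g}|}\Big],
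\]
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.
\item[(b)] If $n=1$ and $|G^i|\ge c>0$ for all $i$, then
\[
\hP_t(z)\ge P^{\tau_t^{\rm a}}(t)z^2\ge P(t)z^2 .
\]
The first inequality is an equality if $\tau_t^0=\tau_t^{\rm a}$ a.s.
\item[(c)] If $n=1$, $G^i\ge c>0$ for all $i$ and $1+\gamma_x^j\ge0$ for all $j$, then
\[
\hP_t(z)\ge P^{\tau_t^0}(t)z^2\ge P(t)z^2 .
\]
The first inequality is an equality if $\A\le0$.
\end{itemize}
\end{theorem}

For the converse we need more structure, but $A_1$ may still be nonconvex.

\begin{assumption}\label{ass:D}\leavevmode
\begin{itemize}
\item[(D1)] $A_1$ is compact, $\varphi(x)=x$, and, with all coefficients also depending on time and regime,
\[
b=b_1x+b_2y+b_0(u),\quad\sigma=\sigma_1x+\sigma_0(u),\quad\gamma^j=\gamma_1^jx+\gamma_0^j,\quad f=f_1(x,y)+f_0(u).
\]
\item[(D2)] For some $c>0$, the functions $f_1+c|x|^2$ and $h+c|x|^2$ are concave in $(x,y)$.
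\item[(D3)] The contact time is stable: for almost every $t$, $\tau_t^\epsilon\uparrow\tau_t^0$ a.s.\ as $\epsilon\downarrow0$.
\end{itemize}
\end{assumption}

\begin{remark}
Given \eqref{first}, condition (D3) is automatic if $G$ and $\kappa$ are continuous functions of $(t,\alpha(t))$. Indeed, $\bar K=\max_iK^i$ is then c\`adl\`ag and quasi-left-continuous. Hence $\bar K$ vanishes at $\lim_{\epsilon\downarrow0}\tau_t^\epsilon$ when this limit is finite, which settles the event $\{\bar K(t)<0\}$. Each path has only countably many zeros that are isolated from the right. So for almost every $t$ we have $\tau_t^0=t$ a.s.\ on $\{\bar K(t)=0\}$.
\end{remark}

Define
\[
\gain(t,\theta)=\sup\{J(u,\xi)-J^*:(u,\xi)\text{ admissible},\ u=u^*\text{ outside }(t,t+\theta]\}.
\]
The singular control is unrestricted in this supremum. We call $(u^*,\xi^*)$ \emph{stationary} if $\gain(t,\theta)=o(\theta)$ as $\theta\downarrow0$ for almost every $t$.

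\begin{theorem}[Sufficient condition for stationarity]\label{thm:suff}
Let Assumptions \ref{ass:C} and \ref{ass:D} hold.
\begin{itemize}
\item[(a)] The pair $(u^*,\xi^*)$ is stationary if it satisfies \eqref{first} and if, for every $v\in A_1$ and almost every $t$,
\begin{equation}\label{killed}
\delta H(t,v)+\tfrac12\ip{P^{\tau_t^0}(t)\delta\sigma(t,v)}{\delta\sigma(t,v)}\le0\quad\text{a.s.}
\end{equation}
\item[(b)] Let $n=1$. Suppose either that $G^i\ge c>0$ and $1+\gamma_1^j\ge0$ for all $i,j$, or that $|G^i|\ge c>0$ for all $i$ and $\tau_t^0=\tau_t^{\rm a}$ a.s.\ for almost every $t$. Then the pair is stationary if and only if \eqref{first} and \eqref{killed} hold.
\end{itemize}
\end{theorem}

The proofs rest on three lemmas, all under Assumption \ref{ass:C}. They are proved in Appendix \ref{sec:aux}.

\begin{lemma}\label{lem:lin}
(a) We have $\|Z[F]\|_{a,\nu}\le C_a\|F\|_{a,\nu}$ for $a\ge2$. If $F$ has finite variation, then $\|Z[F]\|_{1,\nu}\le C\,\E[|F(t)|+\operatorname{Var}F]$.

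(b) If $\|Y^\epsilon\|_{4,\nu}\le C\epsilon$, then $\E\int|R^*(s,Y^\epsilon)-\frac12\ip{\A Y^\epsilon}{Y^\epsilon}|\,d\mu=o(\epsilon^2)$.
\end{lemma}

Since $\A\in L^2(\nu)$, the map $Z\mapsto\int\ip{\A Z}{Z}\,d\mu$ is Lipschitz from bounded subsets of $L^4(\nu)$ into $L^1(\PP)$. We use this without further comment.

For an admissible pair with frozen displacement $Y$, put
\[
\bar J(u,\xi)=\E\Big[\int R(s,Y,0,u)\,d\mu+\int K\cdot d(\xi-\xi^*)\Big],
\]
and let $\Lambda=\sup_s|Y(s)|$ and $\Theta=\int|\nabla R(s,Y,0,u)|\,d\mu$. Both $\Lambda$ and $\Theta$ belong to $L^2(\PP)$.

\begin{lemma}\label{lem:freeze}
Every admissible pair satisfies
\begin{equation}\label{identity}
J(u,\xi)-J^*=\E\Big[\int R(s,X-X^*,m-m^*,u)\,d\mu+\int K\cdot d(\xi-\xi^*)\Big].
\end{equation}
Suppose that $(u,\xi)=(u^*,\xi^*)$ on $[0,t]$ for some $t>0$. Let $\Omega_1,\dots,\Omega_N\in\F_t$ be a partition into sets of probability $1/N$. Let $(u_a,\xi_a)$ equal $(u,\xi)$ on $\Omega_a$ and $(u^*,\xi^*)$ elsewhere. Then
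\begin{equation}\label{freeze}
\bar J(u,\xi)\le\sum_{a=1}^N\big(J(u_a,\xi_a)-J^*\big)+CN^{-1/4}\|\Lambda\|_2\big(\|\Lambda\|_2+\|\Theta\|_2\big).
\end{equation}
In particular, $\bar J(u,\xi)\le0$ if $(u^*,\xi^*)$ is optimal.
\end{lemma}

We now define the joint variation. Fix $v\in A_1$, $k\ge1$, a response $\xi$ at $T_k$ and a level $N_0$. Put
\[
I(s)=\one_{(T_{k-1},T_k]}(s)\,\one_{\{|X^*(s-)|+|u^*(s)|\le N_0\}} .
\]
Call $t\in(0,T)$ \emph{regular} if it is a Lebesgue point of $I(\delta H+\N^{k,\xi})(\cdot,v)$ in $L^1(\PP)$ and of the bounded process $I\,\delta\sigma(\cdot,v)$ in $L^2(\PP)$. Almost every $t$ is regular.

Fix a regular $t$, an event $A\in\F_t$ contained in $\{I(t)=1\}$, a sign $\iota\in\{-1,1\}$, and numbers $\epsilon\in(0,1)$ and $\ell\ge1$. Fix also $\eta\in\C_t$ that vanishes outside $A$ and on $[0,t_1]$ for some $t_1>t$. Consider the Brownian motion
\[
B^\theta(s)=\iota\,\theta^{-1/2}\big(B(t+\theta s)-B(t)\big).
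\]
Let $\varrho_\theta$ be the minimum of $\ell$ and the exit time of $B^\theta$ from $(-\epsilon,1)$, and let $\beta_\theta=B^\theta(\varrho_\theta)$. The pair $(\varrho_\theta,\beta_\theta)$ is independent of $\F_t$, and its law, that of $(\varrho,\beta)$ say, does not depend on $\theta$. Let
\[
E_\theta=\{(s,\omega):\omega\in A,\ t<s\le t+\theta\varrho_\theta,\ I(s)=1\},\qquad O_\theta=\{\omega:(T_k(\omega),\omega)\in E_\theta\},
\]
and set
\[
u^\theta=\begin{cases}v&\text{on }E_\theta,\\u^*&\text{otherwise,}\end{cases}\qquad
\xi^\theta=\begin{cases}\xi&\text{on }O_\theta,\\\xi^*+\sqrt\theta\,\beta_\theta^+\eta&\text{otherwise.}\end{cases}
\]
The set $E_\theta$ is predictable, $O_\theta\in\F_{T_k}\cap\F_{t+\ell\theta}$, and $0\le\beta_\theta^+\le1$. For small $\theta$ the pair $(u^\theta,\xi^\theta)$ is therefore admissible. It equals $(u^*,\xi^*)$ on $[0,t]$.

\begin{lemma}\label{lem:spike}
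With $z=\iota\one_A\delta\sigma(t,v)$,
\[
\begin{split}
\lim_{\theta\downarrow0}\frac{\bar J(u^\theta,\xi^\theta)}\theta={}&\E[\varrho]\,\E\big[\one_A(\delta H+\N^{k,\xi})(t,v)\big]\\
&+\tfrac12\E[(\beta^+)^2]\,\E[\Q_t(z,\eta)]+\tfrac12\E[(\beta^-)^2]\,\E[\Q_t(z,0)].
\end{split}
\]
\end{lemma}

\subsection{Proofs of the main results}

We use the optional section theorem \cite[IV.84]{DM}: if the projection of an optional set on $\Omega$ has probability $c$, then for every $\epsilon>0$ the set contains the graph of a stopping time that is finite with probability at least $c-\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:nec}]
\emph{Step 1: the singular control.} Let $t>0$. Let $\eta$ be adapted, c\`adl\`ag and zero on $[0,t]$, with variation bounded by a constant and with $\xi^*+\epsilon\eta$ nondecreasing for small $\epsilon$. The frozen displacement $Y^\epsilon$ of $(u^*,\xi^*+\epsilon\eta)$ satisfies $\|\sup|Y^\epsilon|\|_8\le C\epsilon$. The coefficients of its equation differ from their linearisations by at most $C|Y^\epsilon|^2$, so $Y^\epsilon/\epsilon\to Z^{0,\eta}$ in $L^4(\nu)$. Lemmas \ref{lem:lin} and \ref{lem:freeze} give
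\begin{equation}\label{exp}
0\ge\epsilon\,\E\int K\cdot d\eta+\frac{\epsilon^2}2\E[\Q_t(0,\eta)]+o(\epsilon^2).
\end{equation}

Take for $\eta$ a unit jump of the $i$-th component at a stopping time $\tau>t$. Then $\E[K^i(\tau)\one_{\{\tau\le T\}}]\le0$, and the section theorem gives $K^i\le0$ on $(t,T]$. Next take $\eta^i=-\min(\xi^{*i}-\xi^{*i}(t),N)$ on $[t,T]$, with the other components zero. This gives $\E\int|K^i|\,|d\eta^i|=0$. Letting $N\to\infty$ and $t\downarrow0$ proves \eqref{first}.

For $\eta\in\C_t$ the first term in \eqref{exp} vanishes. Applying \eqref{exp} to $\one_A\eta$ with $A\in\F_t$ proves \eqref{second}.

\emph{Step 2: the joint variation.} By Lemma \ref{lem:freeze}, the limit in Lemma \ref{lem:spike} is nonpositive. As $\ell\to\infty$, the exit law of Brownian motion from $(-\epsilon,1)$ gives
\[
\E[\varrho]\to\epsilon,\qquad\E[(\beta^+)^2]\to\frac\epsilon{1+\epsilon},\qquad\E[(\beta^-)^2]\to\frac{\epsilon^2}{1+\epsilon}.
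\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain
\[
\E\big[\one_A(\delta H+\N^{k,\xi})(t,v)\big]+\tfrac12\E[\Q_t(z,\eta)]\le0 .
\]
Given any $\eta\in\C_t$, apply this to $\one_A(\eta-\eta(\cdot\wedge t_1))$ and let $t_1\downarrow t$, using right-continuity and Lemma \ref{lem:lin}(a). Since $A$ is arbitrary,
\[
(\delta H+\N^{k,\xi})(t,v)+\tfrac12\Q_t(\iota\,\delta\sigma(t,v),\eta)\le0\quad\text{a.s.\ on }\{I(t)=1\}.
\]
The set of regular times does not depend on $\eta$ or $\iota$. We may therefore take the essential supremum over both, which produces $\hP_t(\delta\sigma(t,v))$. Finally, let $k$ and $N_0$ run through the positive integers, and let $\xi$ run through a countable family of responses whose densities have supremum $\N$. This proves \eqref{max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expl}]
By localisation on sets in $\F_t$ we may assume that $z$ is bounded. We write $\Psi=\Psi(t,\cdot)$.

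(a) Let $\eta$ be a jump of the $i$-th component at $\tau$, of bounded $\F_\tau$-measurable size $a\ge0$. Then $\eta\in\C_t$, and \eqref{Prep} gives
\[
\Q_t(z,\pm\eta)=\ip{P(t)z}{z}+\E_t\Big[\one_{\{\tau\le T\}}\big(\pm2a\ip{P(\tau)g}{\Psi(t,\tau)z}+a^2\ip{P(\tau)g}{g}\big)\Big].
\]
For $z=0$, condition \eqref{second} yields $\ip{P(\tau)g}{g}\le0$. For general $z$, maximise the integrand over $a\in[0,N]$ and let $N\to\infty$ by monotone convergence.

(b) Let $\tau=\tau_t^{\rm a}$ and $\phi=\one_{\{\tau\le T\}}\Psi(t,\tau)z$, and let $\phi_N$ be the truncation of $\phi$ to $[-N,N]$. On $[t,T]$ put $\bar\xi=\sum_i(\xi^{*i}-\xi^{*i}(t))$ and $\chi_N=\min(N\bar\xi,1)$. Then $d\chi_N=\psi_N\,d\bar\xi$ for an optional process $\psi_N$ with values in $[0,N]$. Define
\[
d\eta_N^i=-\one_{(t,T]}\,\phi_N\psi_N(G^i)^{-1}\,d\xi^{*i}.
\]
This process is adapted, because $d\bar\xi$ is carried by $[\tau,T]$. Its variation is bounded, and so is its density with respect to $d\xi^*$. By \eqref{first}, both $\eta_N$ and $-\eta_N$ belong to $\C_t$.

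We have $\int G\,d\eta_N=-\phi_N\chi_N\to-\phi\one_{[\tau,T]}$ in $L^4(\nu)$. The convergence holds at the atom $T$ too, since $\bar\xi(T)>0$ exactly when $\tau\le T$. By Lemma \ref{lem:lin}(a),
\[
Z^{0,\eta_N}\to-\one_{[\tau,T]}\Psi z,\qquad Z^{z,\eta_N}\to\one_{\{\cdot<\tau\}}\Psi z\qquad\text{in }L^4(\nu).
\]
Thus $\Q_t(z,\eta_N)\to P^\tau(t)z^2$ and $\Q_t(0,\eta_N)\to(P(t)-P^\tau(t))z^2$ in $L^1$. Together with \eqref{second}, this proves both inequalities.

Suppose now that $\tau_t^0=\tau$ and let $\eta\in\C_t$. Then $\eta$ vanishes before $\tau$, and
\[
Z^{z,\eta}=\one_{\{\cdot<\tau\}}\Psi z+\lim_NZ^{0,\eta-\eta_N}.
\]
The two summands have disjoint supports, and $\eta-\eta_N\in\C_t$. Hence $\Q_t(z,\eta)\le P^\tau(t)z^2$ by \eqref{second}. Replacing $z$ by $-z$ covers $\eta\in-\C_t$.

(c) Let $\tau=\tau_t^0$. The process $\Psi$ is a stochastic exponential of a process with jumps at least $-1$, so $\Psi\ge0$. By the section theorem there are stopping times $\tau_N$ with graphs in
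\[
\{\max_iK^i=0\}\cap(t,T]\cap[\tau,\tau+1/N]
\]
and with $\PP(\tau_N\le T)\ge\PP(\tau\le T)-1/N$. Let $\eta_N$ jump at $\tau_N$, in the first component $i$ for which $K^i(\tau_N)=0$, by the amount $\min(\Psi(t,\tau)|z|,N)/G^i(\tau_N)$. Then $\eta_N\in\C_t$ and $\int G\,d\eta_N\to\Psi(t,\tau)|z|\one_{[\tau,T]}$ in $L^4(\nu)$. As in (b),
\[
\Q_t(-|z|,\eta_N)\to P^\tau(t)z^2,\qquad\Q_t(0,\eta_N)\to(P(t)-P^\tau(t))z^2 .
\]
Both inequalities follow, because $\Q_t(-|z|,\eta_N)\le\max_\pm\Q_t(z,\pm\eta_N)\le\hP_t(z)$.

Every critical direction vanishes before $\tau$. If $\A\le0$, discarding the integral over $[\tau,T]$ therefore gives $\hP_t(z)\le P^\tau(t)z^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Under (D1) and (D2), the processes $\A$, $\delta b$ and $\delta\sigma$ are bounded. Also
\[
R(s,z,w,v)=\delta H(s,v)+R_1(s,z,w),
\]
where $R_1$ is the first-order Taylor remainder of $f_1$, or of $h$ when $s=T$. It is concave, has a bounded Hessian, and satisfies $R_1\le-c|z|^2$.

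(a) Fix a time $t$ at which (D3) holds, at which \eqref{killed} holds a.s.\ for all $v$ simultaneously, and which is a Lebesgue point of $s\mapsto(\delta H(s,\cdot),\delta\sigma(s,\cdot))$ in $L^1(\Omega;C(A_1))$. By continuity in $v$, almost every $t$ has these properties. For each $\theta$ take a pair $(u,\xi)$ with $u=u^*$ outside $(t,t+\theta]$ and $J(u,\xi)\ge J^*$. We must show that $\limsup\theta^{-1}(J(u,\xi)-J^*)\le0$. The dependence on $\theta$ is suppressed below.

\emph{Step 1: a priori bounds.} Put $U=(X-X^*)/\sqrt\theta$. By \eqref{identity}, \eqref{first} and the Lebesgue point property,
\begin{equation}\label{apriori}
c\|U\|_{2,\nu}^2+\theta^{-1}\sum_i\E\int|K^i|\,d\xi^i\le\theta^{-1}\E\int_t^{t+\theta}\delta H(s,u(s))\,ds\le C .
\end{equation}
Fix $\epsilon>0$ and let $\tau=\tau_t^\epsilon$. On $(t,\tau)$ we have $K^i<-\epsilon$ for all $i$. Hence $d\xi^*=0$ there, and the expected mass of $d\xi$ on $(t,\tau)$ is at most $C\theta/\epsilon$. Define
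\[
M=\theta^{-1/2}\int_t^{t+\theta}\delta\sigma(s,u(s))\,dB,\qquad V(s)=\one_{\{t<s<\tau\}}\Psi(t,s)M,
\]
and $\Xi=\int\one_{\{t<s<\tau\}}\Psi^\top\A\Psi\,d\mu$, so that $\E_t\Xi=P^\tau(t)$. All moments of $M$ and $V$ are bounded in $\theta$. If $F\in L^a(\PP)$ for some $a>1$, and $\phi$ is $\F_t$-measurable and bounded uniformly in $\theta$, then
\begin{equation}\label{weak}
\E[F\phi M]=\E[(\E_{t+\theta}F-\E_tF)\phi M]\to0
\end{equation}
by right-continuity of the filtration. In particular $V$ and $\A V$ tend weakly to zero in $L^2(\nu)$.

\emph{Step 2: we claim that $\E\int\ip{\A V}{U-V}\,d\mu\to0$.} By linearity, on $(t,\tau)$ we have $U=\Psi U(t)+U_1+U_2+U_3$, where
\begin{gather*}
U_1=Z\Big[\theta^{-1/2}\int_t^\cdot\delta\sigma\,dB\Big],\qquad U_2=Z\Big[\int_t^\cdot b_2\,\E[U]\,ds\Big],\\
U_3=\theta^{-1/2}Z\Big[\int_t^\cdot\delta b\,ds+\int_{(t,\cdot]}\one_{(t,\tau)}G\,d\xi\Big].
\end{gather*}
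At time $t+\theta$, both $U_1$ and $\Psi M$ differ from $M$ by $o(1)$ in $L^2$, and afterwards both solve the homogeneous equation. Hence $U_1-\Psi M\to0$ in $L^2(\nu)$. By Lemma \ref{lem:lin}(a) and Step 1, $U_3\to0$ in $L^1(\nu)$. The map $w\mapsto\int_t^\cdot b_2w\,ds$ is Hilbert--Schmidt from $L^2(ds)$ into $L^2(\nu)$. So $U_2$ stays in a compact subset of $L^2(\nu)$, and $\E\int\ip{\A V}{U_2}\,d\mu\to0$.

It remains to treat
\[
\tilde U=\one_{(t,\tau)}(U-V-U_2)=\one_{(t,\tau)}\Psi U(t)+e .
\]
Here $\tilde U$ is bounded in $L^2(\nu)$ and $e\to0$ in $L^1(\nu)$. Let $\varpi$ be the integral over $(t,\tau)$, with respect to $\mu$, of the least singular value of $\Psi$. Then $\E[\varpi|U(t)|]\le C$. Moreover $\varpi>0$ on $\{\tau>t\}$, since $\Psi(t,s)$ tends to the identity as $s\downarrow t$. Consequently the event $\Omega'=\{|U(t)|>N,\ \tau>t\}$ satisfies
\[
\PP(\Omega')\le\PP(0<\varpi\le N^{-1/2})+CN^{-1/2}.
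\]
The contribution of $\Omega'$ to $\E\int\ip{\A V}{\tilde U}\,d\mu$ is at most $C\,\PP(\Omega')^{1/4}$, which is small for large $N$, uniformly in $\theta$. Outside $\Omega'$, the process $e$ is bounded in $L^2(\nu)$. It therefore tends to zero in $L^{4/3}(\nu)$ there, and its contribution vanishes. The last contribution is $\E[\ip{\Xi M}{U(t)}\one_{\{|U(t)|\le N\}}]$, which tends to zero by \eqref{weak}. This proves the claim.

\emph{Step 3: conclusion.} Bound the concave function $R_1(s,\cdot,\cdot)$ by its tangent plane at $(\sqrt\theta V,0)$. Its Hessian is bounded and continuous, $V$ is bounded in $L^4(\nu)$, and $U$ is bounded in $L^2(\nu)$. Hence
\[
\begin{split}
\theta^{-1}\E\int R_1(s,\sqrt\theta U,\sqrt\theta\,\E[U])\,d\mu\le{}&\E\int\Big(\tfrac12\ip{\A V}{V}+\ip{\A V}{U-V}\Big)d\mu\\
&+\int\ip{\E[L_{yx}^*V]}{\E[U]}\,d\mu+o(1).
\end{split}
\]
By \eqref{weak}, $\E[L_{yx}^*(s)V(s)]\to0$ boundedly in $s$, so the last integral tends to zero. By Step 2 the right-hand side is then $\frac12\E\ip{\Xi M}{M}+o(1)$. Since $M$ is $\F_{t+\theta}$-measurable and $\E_{t+\theta}\Xi\to P^\tau(t)$ in $L^2$, we may replace $\Xi$ by the bounded matrix $P^\tau(t)$. Now \eqref{identity}, the It\^o isometry and the Lebesgue point property give
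\[
\limsup_{\theta\downarrow0}\frac{J(u,\xi)-J^*}\theta\le\E\max_{v\in A_1}\Big\{\delta H(t,v)+\tfrac12\ip{P^{\tau_t^\epsilon}(t)\delta\sigma(t,v)}{\delta\sigma(t,v)}\Big\}.
\]
By (D3), $P^{\tau_t^\epsilon}(t)\to P^{\tau_t^0}(t)$ in $L^1$ as $\epsilon\downarrow0$. The right-hand side thus converges to a number that is nonpositive by \eqref{killed}.

(b) Suppose that the pair is stationary. Then $\xi^*$ maximises $J(u^*,\cdot)$. Step 1 of the proof of Theorem \ref{thm:nec} varies only the singular control, so \eqref{first} and \eqref{second} hold.

Apply Lemma \ref{lem:spike} with the response $\xi^*$, for which $\N^{k,\xi^*}=0$. For the pair $(u^\theta,\xi^\theta)$, standard estimates give $\|\Lambda\|_2\le C\sqrt\theta$. Also $\Theta\le C\Lambda$, because $\nabla R=\nabla R_1$. By \eqref{freeze},
\[
\bar J(u^\theta,\xi^\theta)\le N\gain(t,\ell\theta)+CN^{-1/4}\theta .
\]
Divide by $\theta$, let $\theta\downarrow0$, and then let $N\to\infty$. For almost every $t$, the limit in Lemma \ref{lem:spike} is thus nonpositive. Step 2 of the proof of Theorem \ref{thm:nec} gives $\delta H+\frac12\hP_t(\delta\sigma)\le0$, and Theorem \ref{thm:expl}(b) or (c) gives \eqref{killed}. The reverse implication is (a).
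\end{proof}

\section{Application: an inter-bank model with a regime-dependent transaction cost}\label{sec:app}

We consider a variant of the models in \cite{CFS,GK}. There are two regimes, with $\zeta_{12},\zeta_{21}>0$. A representative bank decides whether to hold a risky position, so $A_1=\{0,1\}$, and it can raise capital $\xi$. Its reserve, measured from a target level, satisfies
\[
dX=\big\{a(\E[X]-X)-\rho\one_{\{\alpha(t-)=e_2\}}\big\}dt+u\,dB+g(\alpha(t-))\,d\xi,\qquad X(0)=0 .
\]
Here $a\ge0$ is the rate of inter-bank lending and $\rho\ge0$ is an outflow in regime $e_2$. We take $g(e_1)=1-c_0$ with $c_0\in(0,1)$, and $g(e_2)=1$. Thus a transaction cost is charged in regime $e_1$ and waived in regime $e_2$. The reward is
\[
J=\E\Big[\int_0^T\Big\{\pi(t,\alpha)u-\frac{c_1}2(\E[X]-X)^2-\frac{c_2}2X^2\Big\}dt+X(T)-\frac{c_3}2X(T)^2-\xi(T)\Big],
\]
where $c_1,c_2,c_3>0$ and $\pi$ is a continuous risk premium.

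We test the policy that takes no risk and offsets the outflow:
\[
u^*=0,\qquad\xi^*(t)=\rho\int_0^t\one_{\{\alpha(s)=e_2\}}\,ds,\qquad X^*=0 .
\]
Equation \eqref{adj1} has the solution $p=1$, $q=r_j=0$. Therefore $K(t)=-c_0\one_{\{\alpha(t-)=e_1\}}$, and \eqref{first} holds. For $0\le\epsilon<c_0$, $\tau_t^\epsilon$ is a.s.\ the first time from $t$ on at which the chain is in $e_2$. So Assumption \ref{ass:D} holds. Furthermore $\delta H(t,1)=\pi(t,\alpha(t-))$, $\delta\sigma(t,1)=1$ and $\Psi(t,s)=e^{-a(s-t)}$. With
\[
\Pi_\lambda(t)=(c_1+c_2)\int_t^Te^{-(2a+\lambda)(s-t)}\,ds+c_3e^{-(2a+\lambda)(T-t)},
\]
we find $P(t)=-\Pi_0(t)$ and $P^{\tau_t^0}(t)=-\Pi_{\zeta_{12}}(t)\one_{\{\alpha(t)=e_1\}}$.

\begin{corollary}
The classical inequality \eqref{classical} holds if and only if $2\pi(t,e_i)\le\Pi_0(t)$ for all $t$ and $i=1,2$. In that case $u^*$ maximises $J(\cdot,\xi^*)$ and $\xi^*$ maximises $J(u^*,\cdot)$. However, the pair is stationary if and only if
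\begin{equation}\label{bank}
2\pi(t,e_1)\le\Pi_{\zeta_{12}}(t)\quad\text{and}\quad\pi(t,e_2)\le0\quad\text{for all }t .
\end{equation}
In particular, it is not optimal when \eqref{bank} fails.
\end{corollary}

\begin{proof}
Both regimes have positive probability at every $t>0$, and $\pi$ is continuous. The two equivalences therefore follow from the formulas above and Theorem \ref{thm:suff}(b). Under $\xi^*$ we have $\E[X]=0$, and the It\^o isometry gives
\[
J(u,\xi^*)-J^*=\E\int_0^T\big(\pi(t,\alpha)-\tfrac12\Pi_0(t)\big)u\,dt,
\]
which is nonpositive when \eqref{classical} holds. Finally, $J(u^*,\xi)\le J^*$ by \eqref{identity}, \eqref{first} and concavity.
\end{proof}

\begin{remark}
Since $\Pi_{\zeta_{12}}<\Pi_0$ on $[0,T)$, the new condition is strictly stronger in both regimes. For instance, take $\pi=\Pi_0/4$. The pair then satisfies \eqref{classical} strictly for $v=1$ and is optimal in each control separately, so no argument that varies one control at a time can reject it. Theorem \ref{thm:nec} does reject it. This remains true for $\rho=0$, when $\xi^*$ never acts.
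\end{remark}

\section{Conclusion}\label{sec:concl}

We have strengthened the necessary maximum principle for singular mean-field regime-switching control by allowing the singular control to correct the effect of a spike variation. In the scalar cases of Theorem \ref{thm:expl}, this amounts to killing the second-order adjoint at the next action time or contact time. For the scalar linear-concave problems of Theorem \ref{thm:suff}(b), the resulting conditions are equivalent to stationarity. Stationarity is a first-order property, and we do not claim that it implies optimality. State-dependent singular coefficients, multidimensional Brownian noise, and a converse with controlled jumps are not treated here.

\appendix
\section{Proofs of the auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
(a) Standard estimates give $\E\sup|Z-F|^a\le C_a\E\int_t^T|F|^a\,ds$, and the first bound follows. For the second, apply It\^o's formula to $\phi(Z)$ with $\phi(z)=(\epsilon^2+|z|^2)^{1/2}$. Since $|\nabla\phi|\le1$ and $|\nabla^2\phi|\le C/\phi$, the drift coming from the linear terms, compensators included, is at most $C\phi(Z)$. The increments of $F$ contribute at most $\operatorname{Var}F$. Localise, apply Gronwall's lemma and let $\epsilon\downarrow0$.

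(b) The integrand is at most $\omega_\epsilon|Y^\epsilon|^2$, where $\omega_\epsilon=\int_0^1|R_{zz}^*(s,rY^\epsilon)-\A(s)|\,dr\le C\Gamma$. By continuity of the Hessian, $\omega_\epsilon\to0$ in $\nu$-measure, and hence in $L^2(\nu)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
Apply the product rule to $\ip{p}{X-X^*}$. The local martingales are martingales by square integrability. The singular control contributes $\int G^\top p\cdot d(\xi-\xi^*)$, once the covariation of $p$ with the jumps of $\xi-\xi^*$ is included. Thus
\[
J(u,\xi)-J^*=\E\Big[\int\big(H(s,X,m,u)-H^*-\ip{L_x^*}{X-X^*}\big)d\mu+\int K\cdot d(\xi-\xi^*)\Big].
\]
This is \eqref{identity}, because $\E[\varphi(X)-m]=\E[\varphi(X^*)-m^*]=0$ and $\E[L_y^*]=0$.

Next let $e=X-X^*-Y$, $w=m-m^*$ and $\bar y=\sup_s\E|Y(s)|$. The processes $X$ and $X^*+Y$ solve equations that differ only in the mean-field argument. Hence
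\[
\E\sup_{r\le s}|e(r)|^4\le C\int_0^s|w(r)|^4\,dr,\qquad|w(s)|\le C\big(\bar y+\E|e(s)|\big).
\]
Gronwall's lemma gives $\sup|w|+\|\sup|e|\|_4\le C\bar y$. Expand $R$ in \eqref{identity} around $(Y,0)$. By \eqref{Rbounds} and H\"older's inequality,
\begin{equation}\label{compare}
|J(u,\xi)-J^*-\bar J(u,\xi)|\le C\bar y\big(\bar y+\|\Theta\|_{4/3}\big).
\end{equation}

The frozen displacement of $(u_a,\xi_a)$ is $\one_{\Omega_a}Y$. Therefore $\bar J(u,\xi)=\sum_a\bar J(u_a,\xi_a)$, and the quantities in \eqref{compare} for $(u_a,\xi_a)$ satisfy
\[
\bar y_a\le\E[\one_{\Omega_a}\Lambda]\le N^{-1/2}\|\Lambda\|_2,\qquad\|\Theta_a\|_{4/3}=\|\one_{\Omega_a}\Theta\|_{4/3}\le N^{-1/4}\|\Theta\|_2 .
\]
Summing \eqref{compare} over $a$ and using $\sum_a\bar y_a\le\E[\Lambda]$ gives \eqref{freeze}. The quantiles of $B(t)$ provide such a partition for every $N$, so the last assertion follows on letting $N\to\infty$.
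\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spike}]
Let $t'=t+\ell\theta<\min(t_1,T)$, and let $Y$ be the frozen displacement of $(u^\theta,\xi^\theta)$. Constants may depend on all the fixed data, but not on $\theta$. On $E_\theta$ the processes $\delta b,\delta\sigma,\delta\gamma^j$ are bounded. The only jump of the chain that can lie in $E_\theta$ is $T_k$, and $\PP(O_\theta)\le C\theta$.

\emph{Step 1: the displacement without the controlled jump.} Let $Y^0$ solve the equation of $Y$ with two changes. The singular control is $\xi^*+\sqrt\theta\beta_\theta^+\eta$ on all of $\Omega$. In the term
\[
\one_{E_\theta}\sum_j\big[\gamma^j(s,X^*+Y^0,m^*,v,\alpha)-\gamma^j(s,X^*+Y^0,m^*,u^*,\alpha)\big]\,d\tilde\Phi_j,
\]
taken at left limits, $d\tilde\Phi_j$ is replaced by $-\lambda_j\,ds$. By pathwise uniqueness, $Y=Y^0$ outside $O_\theta$, and also before $T_k$ on $O_\theta$.

The equation for $Y^0$ has Lipschitz coefficients. Its inhomogeneous terms are a bounded drift and a bounded Brownian integrand on $(t,t']$, together with a process of variation at most $C\sqrt\theta$. Hence
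\begin{equation}\label{Y0}
\|\sup|Y^0|\|_a\le C_a\sqrt\theta\qquad(a\ge2).
\end{equation}
It follows that $Y^0(t')=\int\one_{E_\theta}\delta\sigma(s,v)\,dB+O(\theta)$ in $L^2$. Since $t$ is regular, $\theta^{-1/2}Y^0(t')-\beta_\theta z\to0$ in $L^2$, and by \eqref{Y0} also in $L^4$. Put
\[
V_\theta=\beta_\theta^+Z^{z,\eta}-\beta_\theta^-Z^{z,0}.
\]
Then $V_\theta(t')-\beta_\theta z\to0$ in $L^4$. After $t'$, the process $V_\theta$ solves the linearised equation driven by $\beta_\theta^+G\,d\eta$. The process $\theta^{-1/2}Y^0$ solves the same equation up to errors in the coefficients bounded by $C\theta^{-1/2}|Y^0|^2$, which is $O(\sqrt\theta)$ in $L^4$. The interval $(t,t']$ is negligible by \eqref{Y0}. Therefore $\theta^{-1/2}Y^0-V_\theta\to0$ in $L^4(\nu)$.

Write $\Xi_\eta=\int\ip{\A Z^{z,\eta}}{Z^{z,\eta}}\,d\mu$. Since $\beta_\theta^+\beta_\theta^-=0$, Lemma \ref{lem:lin}(b) gives
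\[
\theta^{-1}\E\int R^*(s,Y^0)\,d\mu=\tfrac12\E\big[(\beta_\theta^+)^2\Xi_\eta+(\beta_\theta^-)^2\Xi_0\big]+o(1).
\]
The variable $\beta_\theta$ is bounded, $\F_{t'}$-measurable and independent of $\F_t$, and $\E_{t'}\Xi_\eta\to\Q_t(z,\eta)$ in $L^1$. Hence
\begin{equation}\label{quad}
\theta^{-1}\E\int R^*(s,Y^0)\,d\mu\to\tfrac12\E[(\beta^+)^2]\,\E[\Q_t(z,\eta)]+\tfrac12\E[(\beta^-)^2]\,\E[\Q_t(z,0)].
\end{equation}

\emph{Step 2: splitting the reward.} Let $\Sigma_\theta=E_\theta\cup\{(s,\omega):\omega\in O_\theta,\ s\ge T_k\}$. Since $\int K\cdot d\eta=0$, we have $\bar J(u^\theta,\xi^\theta)=J_1+J_2+J_3$, where
\begin{gather*}
J_1=\E\int\one_{\Sigma_\theta^c}R^*(s,Y^0)\,d\mu,\qquad J_2=\E\int\one_{E_\theta}R(s,Y^0,0,v)\,ds,\\
J_3=\E\Big[\one_{O_\theta}\Big(\int_{[T_k,T]}R^*(s,Y)\,d\mu+\int K\cdot d(\xi-\xi^*)\Big)\Big].
\end{gather*}
We have $\nu(\Sigma_\theta)\to0$ and $|R^*(s,Y^0)|\le C\Gamma|Y^0|^2$. By \eqref{Y0}, the integral of $R^*(s,Y^0)$ over $\Sigma_\theta$ is $o(\theta)$. So $J_1/\theta$ has the limit \eqref{quad}.

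By \eqref{Rbounds}, $|R(s,Y^0,0,v)-\delta H(s,v)|\le C(\Gamma+|Y^0|)|Y^0|$. Moreover $\E\int_t^{t'}|Y^0|^2\,ds\le C\theta^2$ and $\E\int_t^{t'}\Gamma^2\,ds\to0$. The Cauchy--Schwarz inequality gives
\[
J_2=\E\int\one_{E_\theta}\delta H(s,v)\,ds+o(\theta).
\]

On $O_\theta$, the processes $Y$ and $Y^{k,\xi}$ solve the same equation after $T_k$, and they differ at $T_k$ by at most $C|Y^0(T_k-)|$. Standard estimates and the compensation formula yield
\[
\E\Big[\one_{O_\theta}\sup_{s\ge T_k}|Y-Y^{k,\xi}|^2\Big]\le C\,\E\big[\one_{O_\theta}|Y^0(T_k-)|^2\big]\le C\,\E\int_t^{t'}|Y^0|^2\,ds\le C\theta^2 .
\]
Using \eqref{Rbounds} once more,
\[
\big|J_3-\E[\one_{O_\theta}W^{k,\xi}]\big|\le C\theta\,\Big\|\one_{O_\theta}\int(\Gamma+|Y^{k,\xi}|)\,d\mu\Big\|_2+C\theta^2=o(\theta).
\]
By \eqref{dens} with $\psi=\one_{E_\theta}$, we conclude that
\[
J_2+J_3=\E\Big[\one_A\int_t^{t+\theta\varrho_\theta}I(s)(\delta H+\N^{k,\xi})(s,v)\,ds\Big]+o(\theta).
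\]
Since $t$ is regular and $\varrho_\theta\le\ell$ is independent of $\F_t$, the right-hand side equals $\theta\,\E[\varrho]\,\E[\one_A(\delta H+\N^{k,\xi})(t,v)]+o(\theta)$. Adding $J_1$ proves the lemma.
\end{proof}

\end{document}
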